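# Characterizing the Power of Log-Length Scaled Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying attention logits by $\log n$ lets a transformer remain confident on arbitrarily long strings, but it has not been known for which languages. We answer this question exactly, for softmax transformers of any depth with real parameters and no rounding. First, we show that they confidently recognize precisely the languages of two-variable first-order logic, and under future masking precisely those of temporal logic with the past operator. In particular, all these languages are regular. Second, we show that sinusoidal and rotary position encodings add nothing at their standard frequencies, and that arbitrary frequencies add exactly the modular predicates. Third, we show that the answer is the same for all scales from $\log n$ to $n^{o(1)}$, and that this range is sharp at both ends. It follows that, with these position encodings, soft attention needs a polynomial scale to simulate hard attention, even to detect a bigram.

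## 1 Introduction

A standard transformer encoder loses confidence on long strings whenever the answer depends on a single symbol (Hahn, 2020). Chiang and Cholak (2022) found a remedy. If the attention logits are multiplied by $\log n$, where $n$ is the input length, then one position can keep a constant share of the attention. They used this to recognize the strings that begin with 1, with arbitrarily small cross-entropy at every length. Variants of this scaling are now used in language models (Bai et al., 2023; Nakanishi, 2025).

How far does the remedy go? Consider three languages over $\{0,1\}$:

$$
\begin{aligned}
\mathsf{LAST} &= \{w \mid w \text{ ends with } 1\}\\
\mathsf{PAIR} &= \{w \mid w \text{ contains } 11\}\\
\mathsf{MAJORITY} &= \{w \mid w \text{ has more 1s than 0s}\}.
\end{aligned}
$$

We will see that log-length scaling suffices for $\mathsf{LAST}$, though not in a future-masked model. No subpolynomial scaling suffices for the other two.

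These facts are instances of a characterization that bears on two open questions. Strobl et al. (2024) ask whether softmax transformers can be characterized exactly by a logic. The characterizations we know of all round activations to fixed precision. Yang et al. (2024b) ask when soft attention can simulate hard attention, and show that polynomial scaling is sufficient for temporal logic. We settle the first question for confident recognition at scales from $\log n$ to $n^{o(1)}$. This also determines which hard-attention languages can be simulated in that range.

First, we use log-length scaling to evaluate temporal formulas (§3). The converse is the main work, since a real-valued transformer has no evident finite state space. We show that most short intervals of a long string can be deleted without changing a confident decision. A minimal-counterexample argument then improves "most" to "all but a constant number" (§4). This forces the language to be regular and identifies its logic (§5). Finally, we show that smaller and larger scales give different answers (§6).

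## 2 Background

### 2.1 Notation

The alphabet $\Sigma$ is finite, and $\mathbb I[\phi]$ is the indicator of a statement $\phi$. If $J$ is a set of positions of $w$, then $w\setminus J$ is the string left after deleting them. The *$m$-blocks* of a string in $(\Sigma^m)^*$ are its successive pieces of length $m$. For a real vector $x$, we let $\langle x\rangle$ be the largest distance from a component of $x$ to $2\pi\mathbb Z$.

### 2.2 Transformers

#### 2.2.1 Input layer

On input $w$, let $n=|w|$, $w_0=\mathtt{BOS}$ and $w_{n+1}=\mathtt{CLS}$. A function $f(i,n)$ is *slowly varying* if for some $c\in(0,1]$, uniformly for $n\ge1$,

$$
\begin{aligned}
\|f(i,n)-f(i,n-1)\| &= O(n^{-c}) && (0\le i\le n),\\
\|f(i,n)-f(i-1,n-1)\| &= O(i^{-c}) && (1\le i\le n+1).
\end{aligned}\tag{1}
$$

Examples are $i/(n+2)$, $1/(i+1)$, $\mathbb I[i=1]$, and positive powers of $\log(n+2)$ or $\log(i+1)$.

A transformer has real *frequencies* $\theta=(\theta_1,\dots,\theta_r)$, with $r\ge1$. Its input vectors are

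$$
\mathbf a^{0,i}=\mathrm{WE}(w_i)+g(i,n)+\sum_{t=1}^r(\mathbf p_t\cos i\theta_t+\mathbf p'_t\sin i\theta_t)\in\mathbb R^d,
$$

where $\mathrm{WE}$ is the word embedding and $g$ is bounded and slowly varying. The standard frequencies $10000^{-2t/d}$ (Vaswani et al., 2017) are algebraic numbers. A model without sinusoids has $\theta=0$, which is also algebraic.

#### 2.2.2 Encoder layers

There are $L$ layers of $H$ heads. A head in layer $\ell$ computes

$$
\mathbf q^i=\beta(i,n)\,\mathbf R^i f_Q(\mathbf a^{\ell-1,i}),\qquad
\mathbf k^j=\mathbf R^j f_K(\mathbf a^{\ell-1,j}),\qquad
\mathbf v^j=f_V(\mathbf a^{\ell-1,j}),
$$

$$
\mathbf o^i=\frac{\sum_j \exp(\mathbf q^i\cdot\mathbf k^j)\,\mathbf v^j}{\sum_j\exp(\mathbf q^i\cdot\mathbf k^j)}.
$$

The sums range over the positions *visible* from $i$. These are all positions for an unmasked head, $j\le i$ for a future-masked head, and $j\ge i$ for a past-masked head. The matrix $\mathbf R$ gives a rotary encoding (Su et al., 2024). It is block diagonal, and each block is either $1$ or a plane rotation by one of the frequencies.

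The activation $\mathbf a^{\ell,i}$ is a function $f_\ell$ of $\mathbf a^{\ell-1,i}$ and the $H$ head outputs at $i$. The maps $f_Q,f_K,f_V,f_\ell$ may be any locally Lipschitz maps that do not depend on $i$ or $n$. This covers residual connections, the usual feedforward networks (FFNNs), and layer normalization with $\epsilon>0$. Our constructions use only linear maps, residual connections and ReLU FFNNs.

The *scale* $\beta\ge0$ is slowly varying, and we use a single exponent $c$ for $g$ and $\beta$. Let $\beta^*(N)$ be the maximum of $\beta(i,n)$ over all positions and all $n\le N$. The scale is

- *subpolynomial* if $\beta^*(N)\le N^{o(1)}$;
- *at least logarithmic* if $\beta(i,n)\ge\lambda\log(n+2)$ for some $\lambda>0$. When all heads are future-masked, we require only $\beta(i,n)\ge\lambda\log(i+1)$.

#### 2.2.3 Output layer

The output logit $s(w)$ is an affine function of $\mathbf a^{L,n+1}$. The transformer *confidently recognizes* $\mathcal L$ if there is a $\mu>0$ such that $s(w)\ge\mu$ for all $w\in\mathcal L$ and $s(w)\le-\mu$ for all $w\notin\mathcal L$. Equivalently, the worst-case cross-entropy of a sigmoid output is below 1 bit. Rescaling $s$ then makes it as small as desired.

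### 2.3 Logic

Formulas of $\mathsf{TL}[\mathsf P,\mathsf F]$ are evaluated at positions $0,\dots,n+1$. They are built from tests $w_i=\sigma$ for $\sigma\in\Sigma$, Boolean connectives, and two operators. The formula $\mathsf P\phi$ holds at $i$ if $\phi$ holds at some $j\in\{1,\dots,n\}$ with $j<i$. The formula $\mathsf F\phi$ is defined likewise with $j>i$. A string satisfies a formula if the formula holds at $n+1$.

The logic $\mathsf{TL}[\mathsf P]$ omits $\mathsf F$. Adding $\mathsf{MOD}$ allows tests of the position modulo constants. With or without $\mathsf{MOD}$, the logic $\mathsf{TL}[\mathsf P,\mathsf F]$ defines the same languages as two-variable first-order logic $\mathsf{FO}^2[<]$ (Etessami et al., 2002).

Given $\mathcal L$, write $u\sim v$ if $xuy\in\mathcal L\iff xvy\in\mathcal L$ for all $x,y$. The classes of $\sim$ form the syntactic monoid. Call $u$ *idempotent* if $uu\sim u$. If $\mathcal L$ is regular, every $u$ has an idempotent power $u^\omega$. The *stable monoid* consists of the classes of $(\Sigma^t)^*$, where $t\ge1$ is least such that $\Sigma^t$ and $\Sigma^{2t}$ meet the same classes. A finite monoid is in $\mathbf{DA}$ if it satisfies $(xyz)^\omega y(xyz)^\omega=(xyz)^\omega$.

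We use three published results.

**(F1)** A language is regular iff there is a $k$ such that, for every factorization $xu_1\cdots u_ky$, deleting $u_{i+1}\cdots u_j$ preserves membership and nonmembership for some $0\le i<j\le k$ (Ehrenfeucht et al., 1981).

**(F2)** A regular language is in $\mathsf{FO}^2[<]$ iff its syntactic monoid is in $\mathbf{DA}$ (Thérien and Wilke, 1998). It is in $\mathsf{FO}^2[<,\mathsf{MOD}]$ iff its stable monoid is in $\mathbf{DA}$ (Dartois and Paperman, 2013).

**(F3)** A language is in $\mathsf{TL}[\mathsf P]$ iff it is accepted by a *partially ordered* DFA, one that never returns to a state it has left (Li and Cotterell, 2025). These are the $\mathcal R$-trivial languages.

## 3 Exact Characterization

**Theorem 1.** *Fix a scale that is subpolynomial and at least logarithmic. The languages confidently recognized by transformers with this scale are exactly the following.*

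| | algebraic frequencies | arbitrary frequencies |
|---|---|---|
| future masking only | $\mathsf{TL}[\mathsf P]$ | $\mathsf{TL}[\mathsf P,\mathsf{MOD}]$ |
| any masks | $\mathsf{FO}^2[<]$ | $\mathsf{FO}^2[<,\mathsf{MOD}]$ |

*The left column is attained without position encodings. The upper bounds hold for every subpolynomial scale.*

We give the constructions here and prove the upper bounds in §§4–5.

**Proposition 1.** *If the scale is at least logarithmic, every language in the table is confidently recognized by a transformer of the corresponding kind.*

*Proof.* We take $\mathbf R=\mathbf I$ and store the exact truth value of each subformula in its own coordinate. Symbol tests come from the word embedding, and Boolean connectives from FFNNs. Modular tests are sinusoidal encodings, because

$$
\mathbb I[i\equiv b \ (\mathrm{mod}\ m)]=\frac1m\sum_{t=0}^{m-1}\cos\frac{2\pi t(i-b)}m.
$$

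For $\mathsf P\phi$, first compute $p_j=\mathbb I[\phi\text{ holds at }j\text{ and }w_j\in\Sigma]$. Then use a future-masked head with values $\mathbb I[w_j=\mathtt{BOS}]$ and logits

$$
\frac4\lambda\,\beta(i,n)\,\bigl(p_j+\mathbb I[w_j=\mathtt{BOS}]\bigr).
$$

If $k$ visible positions have $p_j=1$, the output at $i$ is

$$
o=\frac1{1+k+\xi},\qquad 0\le\xi\le\frac{i}{(i+1)^4}\le\frac1{16}.
$$

Now $\mathsf P\phi$ holds iff $k>p_i$. Put $z=o+p_i/2$. Checking $p_i=0$ and $p_i=1$ shows that $z\le\frac56$ if $k>p_i$, and $z\ge\frac9{10}$ if $k=p_i$. So the truth value is exactly

$$
15\left(\max(0,\tfrac9{10}-z)-\max(0,\tfrac56-z)\right).
$$

For $\mathsf F\phi$, use a past-masked head and $\mathtt{CLS}$ in place of $\mathtt{BOS}$. Then $\xi\le(n+1)/(n+2)^4\le\frac1{16}$. The output layer subtracts $\frac12$ from the truth value of the whole formula. ∎

## 4 Deletion Sensitivity

Throughout §§4–5, fix a transformer with subpolynomial scale that confidently recognizes $\mathcal L$. Implicit constants may depend on this transformer.

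Call a set $J$ of positions *sensitive* in $w$ if exactly one of $w$ and $w\setminus J$ is in the language. Let $S_m(N)$ be the largest number of sensitive intervals of length $m$ in a string of length at most $N$. Our goal in this section is to find an $m$ for which $S_m$ is bounded.

### 4.1 Heavy positions

Consider strings of length at most $N$, where $N\ge2$. Attention takes convex combinations, so by induction on the layers, all activations, keys and values have norm at most some constant $\kappa$. The position-wise maps are therefore Lipschitz on all arguments that occur. All queries have norm at most

$$
B=C(1+\beta^*(N))=N^{o(1)}
$$

for a constant $C\ge1$.

A position $j\in\{1,\dots,n\}$ is *$\delta$-light* in $w$ if, for every head and every vector $\mathbf q$ with $\|\mathbf q\|\le B$,

$$
\frac{\exp(\mathbf q\cdot\mathbf k^j)}{\sum_{t\le j}\exp(\mathbf q\cdot\mathbf k^t)}\le\delta. \tag{2}
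$$

For a past-masked head, the sum is over $t\ge j$ instead. Otherwise $j$ is *$\delta$-heavy*. Any position that sees $j$ also sees every position in this sum. So a $\delta$-light position never receives attention weight above $\delta$.

**Proposition 2.** *A string of length at most $N$ has $O(B^d(B+\log N)/\delta)$ positions that are $\delta$-heavy.*

*Proof.* Fix a head, which by symmetry we may take not to be past-masked. Fix $\mathbf q$ with $\|\mathbf q\|\le B$, and let $Z_j$ be the denominator in (2). Since $1-1/x\le\log x$,

$$
\sum_{j=1}^n\frac{Z_j-Z_{j-1}}{Z_j}\le\log\frac{Z_n}{Z_0}\le2\kappa B+\log(N+1).
$$

The ball of radius $B$ has a 1-net of at most $(2B+1)^d$ points. Moving $\mathbf q$ to its nearest net point changes the ratio in (2) by a factor of at most $e^{2\kappa}$. Each heavy position therefore contributes at least $e^{-2\kappa}\delta$ to the displayed sum for some head and net point. Summing over heads and net points gives the bound. ∎

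### 4.2 Deleting light positions

**Proposition 3.** *Let $|w|\le N$, and let $J=\{j,\dots,j+m-1\}$ consist of $\delta$-light positions. Then*

$$
|s(w)-s(w\setminus J)|=O(B^L\rho),\qquad\text{where }\rho=m\delta+mj^{-c}+\langle m\theta\rangle.
$$

*Proof.* Match each position $i\notin J$ with the corresponding position of $w\setminus J$. Let $\Delta_\ell$ be the largest distance between matched activations in layer $\ell$.

If $i<j$, apply the first line of (1) $m$ times, noting that $n-m+1\ge j$. If $i\ge j+m$, apply the second line $m$ times. In both cases $g$ and $\beta$ change by $O(mj^{-c})$. The sinusoids and $\mathbf R^i$ change by $O(\langle m\theta\rangle)$. Hence $\Delta_0=O(\rho)$.

For a head in layer $\ell$ at a position $i\notin J$, we pass from one run to the other in two steps. First, remove $J$ from the softmax. Its total weight is at most $m\delta$, so the output changes by at most $2\kappa m\delta$. At least one position remains, since $i$ sees itself.

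Second, replace the remaining logits and values by their matched versions. The values change by $O(\Delta_{\ell-1})$ and the logits by $O(B(\Delta_{\ell-1}+\rho))$. Changing each logit by at most $\varepsilon$ changes the weights by at most $2\varepsilon$ in $\ell_1$ norm.

Thus $\Delta_\ell=O(B(\Delta_{\ell-1}+\rho))$, and so $\Delta_L=O(B^L\rho)$. ∎

To apply this bound, we must delete an interval whose length nearly preserves all phases. For $\eta>0$, call an integer $m$ an *$(N,\eta)$-period* if

$$
1\le m\le N^{c/20}\quad\text{and}\quad\langle m\theta\rangle\le N^{-\eta}.
$$

Let $\eta_0=c/(40r)$. For each fixed integer $b\ge1$, every large $N$ has an $(N,\eta_0)$-period divisible by $b$. Indeed, with $P=\lfloor(N^{c/20}/b)^{1/r}\rfloor$, Dirichlet's approximation theorem gives $1\le t\le P^r$ with $\langle tb\theta\rangle\le2\pi/P$.

**Proposition 4.** *Fix $\eta>0$, let $N$ be sufficiently large, and put $\delta=N^{-c/10}$. The following hold for every $(N,\eta)$-period $m$.*

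*(a) In a string of length at most $N$, an interval of $m$ positions is not sensitive if it starts at some $j\ge N^{1/5}$ and all its positions are $2\delta$-light.*

*(b) $S_m(N)\le N^{1/4}$.*

*Proof.* By Proposition 3, the deletion in (a) changes the output logit by at most

$$
N^{o(1)}\left(2N^{-c/20}+N^{-3c/20}+N^{-\eta}\right)<2\mu.
$$

This proves (a). So a sensitive interval either starts before $N^{1/5}$ or contains a $\delta$-heavy position. By Proposition 2, there are at most $N^{1/5}+mN^{c/10+o(1)}\le N^{1/4}$ such intervals. ∎

### 4.3 Removing the dependence on length

The bound in Proposition 4 grows with $N$. However, any long string with many sensitive intervals can be shortened while keeping them all sensitive.

**Proposition 5.** *Fix $\eta>0$ and let $N$ be sufficiently large. Every $(N,\eta)$-period $m$ satisfies $S_m(n)\le N^{1/4}$ for all $n$.*

*Proof.* By Proposition 4, applied with $\eta$ and with $\eta_0$, we may assume that $S_m(N)\le N^{1/4}$, and that every $n\ge N$ has some $m'\le n^{1/4}$ with $S_{m'}(n)\le n^{1/4}$.

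Let $k=\lfloor N^{1/4}\rfloor+1$. Suppose that some string has $k$ sensitive intervals $I_1,\dots,I_k$ of length $m$, and let $w$ be a shortest such string. Then $n=|w|>N$. Choose $m'$ for this $n$, and consider the $n-m'+1$ intervals of length $m'$ in $w$.

- At most $k(m+m')$ of them meet some $I_t$.
- Each of the others is also an interval of every $w\setminus I_t$. At most $(k+1)n^{1/4}$ of these are sensitive in $w$ or in some $w\setminus I_t$.

This excludes at most $7\sqrt n$ intervals, so for large $N$ some interval $J$ remains. Deleting $J$ does not change the decision on $w$ or on any $w\setminus I_t$. Therefore $I_1,\dots,I_k$ are sensitive intervals of the shorter string $w\setminus J$, a contradiction. ∎

## 5 Regularity

### 5.1 From positions to sets

We first show that bounded sensitivity to small deletions limits sensitivity to deletions of any size.

**Proposition 6.** *Consider any language in which every string has at most $S$ sensitive single positions, where $S\ge1$. There is a $K$, depending only on $S$, such that no string has $K$ pairwise disjoint sensitive sets.*

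*Proof.* Let $w$ be a shortest string with $k\ge1$ disjoint sensitive sets $I_1,\dots,I_k$. Every position $j$ must be sensitive in $w$ or in some $w\setminus I_t$ that contains it. Otherwise the sets $I_t\setminus\{j\}$ would all be sensitive in $w\setminus\{j\}$.

Hence $|w|\le(k+1)S\le2kS$, and at least $k/2$ of the sets have size at most $4S$. Call these sets small. Deleting the elements of a small set $I_t$ one at a time, we find $A_t\subset I_t$ and $b_t\in I_t\setminus A_t$ such that $b_t$ is sensitive in $w\setminus A_t$.

Give each position an independent exponential clock of rate 1, and delete it when its clock rings. Stop at time $\tau=1/(4S)$, and let $D$ be the deleted set. Each position is in $D$ with probability $p=1-e^{-\tau}<\frac12$.

At any moment, at most $S$ clocks can change membership. So membership changes by time $\tau$ with probability at most $S\tau=\frac14$. This holds from any starting string, and also when only some positions carry clocks.

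For a small set $I_t$, the event $D\cap I_t=A_t$ has probability at least $p^{4S}$. Independently of this event, with probability at least $\frac12$, deleting $D\setminus I_t$ changes the decision on neither $w\setminus A_t$ nor $w\setminus(A_t\cup\{b_t\})$. When both events occur, $b_t$ is sensitive in $w\setminus D$. The $b_t$ are distinct, so taking expectations gives

$$
S\ge\frac k2\cdot\frac{p^{4S}}2.
$$

Any integer $K>4Sp^{-4S}$ will do. ∎

**Proposition 7.** *If $S_m$ is bounded, then $\mathcal L$ is regular and has the following property:*

$$
uvu\sim u\quad\text{if }u\in(\Sigma^m)^*\text{ is idempotent and }v\text{ is a concatenation of }m\text{-blocks of }u. \tag{$\mathrm A_m$}
$$

*Proof.* For $x,y\in\Sigma^*$, regard

$$
\mathcal L_{x,y}=\{z\in(\Sigma^m)^*\mid xzy\in\mathcal L\}
$$

as a language over the alphabet $\Sigma^m$. Proposition 6 applies to it and supplies a $K$. Among any $K$ consecutive factors, one is not sensitive, so $\mathcal L_{x,y}$ is regular by (F1). Hence $\mathcal L=\bigcup_{|y|<m}\mathcal L_{\varepsilon,y}\,y$ is regular.

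Let $u,v$ be as in $(\mathrm A_m)$. Replacing $u$ by a power, we may assume that $v$ is a subsequence of $u$ over $\Sigma^m$. Each of the $K$ inner copies of $u$ in $u^{K+2}$ contains a set of positions whose deletion turns that copy into $v$. One of these sets is not sensitive for $\mathcal L_{x,y}$. By idempotence, $xuvuy\in\mathcal L\iff xuy\in\mathcal L$. This holds for all $x$ and $y$. ∎

By Proposition 5, some $S_m$ is bounded. Property $(\mathrm A_m)$, with $u=(xyz)^\omega$ and $v=y$, shows that the classes of $(\Sigma^m)^*$ form a monoid in $\mathbf{DA}$. This monoid contains the stable monoid, because $(\Sigma^t)^*$ and $(\Sigma^{tm})^*$ meet the same classes for the $t$ of §2.3. By (F2), $\mathcal L$ is in $\mathsf{FO}^2[<,\mathsf{MOD}]$. This proves the lower right entry of Theorem 1.

### 5.2 Algebraic frequencies

For algebraic frequencies, we can also delete intervals whose length is 1 modulo $m$. This removes the modular predicates.

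**Proposition 8.** *If the frequencies are algebraic, then $(\mathrm A_1)$ holds. Hence $\mathcal L$ is in $\mathsf{FO}^2[<]$.*

*Proof.* Fix $m$ with $S_m$ bounded. Appendix A shows that for some $\eta>0$, every large $N$ has an $(N,\eta)$-period congruent to 1 modulo $m$. By Proposition 5, there is an $m'\equiv1\pmod m$ with $S_{m'}$ bounded.

Let $u$ be a nonempty idempotent, let $\Gamma$ be its set of symbols, and let $U=\{z\mid z\sim u\}$. The set $U$ is closed under concatenation. We must show that $uvu\sim u$ for all $v\in\Gamma^*$.

*Step 1: $U$ contains strings of every length modulo $m$.* Put $u_1=u^{mm'}$, and let $u_1'$ be $u_1$ without its last $m'$ symbols. Take $k>\sup_n S_{m'}(n)$. For any $x,y$, some inner copy of $u_1$ in $xu_1^{k+2}y$ can be shortened to $u_1'$ without changing the decision. By idempotence, $z=u_1u_1'u_1$ is in $U$. Since $|z|\equiv-1\pmod m$, the positive powers of $z$ have every length modulo $m$.

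*Step 2: blocks can be combined freely.* Let $E$ be the set of factors of strings in $U$, and let $G=E\cap\Sigma^m$. Padding with powers of $z$ makes any element of $G$ an $m$-block of a string in $U\cap(\Sigma^m)^*$. Concatenating these strings gives one such string that has every element of $G$ as an $m$-block. Applying $(\mathrm A_m)$ to it gives

$$
uvu\sim u\quad\text{for all }v\in G^*. \tag{3}
$$

In particular, $G^*\subseteq E$. Conversely, every string in $E$ of length divisible by $m$ is in $G^*$.

*Step 3: $\Gamma^*\subseteq E$.* Let $e\in E$ and $\sigma\in\Gamma$. Strings in $E$ can be extended arbitrarily far in either direction within $E$, because $uUu\subseteq U$. So $e$ is a suffix of a string in $G^*$, and $\sigma$ is the first symbol of a string in $G$. Thus $e\sigma$ is a factor of a string in $G^*$ and belongs to $E$. The claim follows by induction on length.

Finally, given $v\in\Gamma^*$, choose $t\ge1$ such that $m$ divides $|vz^t|$. Since $z\in\Gamma^*$, Steps 2 and 3 give $vz^t\in G^*$. By (3), $uvu\sim uvz^tu\sim u$. The last assertion follows from (F2). ∎

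### 5.3 Future masking

Under future masking, the lightness of a position depends only on the prefix ending there and on the total length. This lets us drop the final $u$ in $(\mathrm A_m)$.

**Proposition 9.** *Suppose that all heads are future-masked and $(\mathrm A_m)$ holds. If $u,v\in(\Sigma^m)^*$, where $u$ is idempotent and $v$ is a prefix of $u$, then $uv\sim u$.*

*Proof.* We may assume that $u$ is nonempty. Fix $x,y\in\Sigma^*$, take $N$ large, and put $\delta=N^{-c/10}$. Let $z$ be a power of $u$ whose length is an $(N,\eta_0)$-period, and let $p=uvz$. Then $|p|\le3N^{c/20}$, and $p\sim u$ by $(\mathrm A_m)$.

Write $w^{(t)}=xp^ty$, and let $T$ be largest with $|w^{(T)}|\le N$. By Proposition 2, there is a $t$ with $T-N^{c/10+o(1)}\le t\le T$ such that every position of the $t$-th copy of $p$ is $\delta$-light in $w^{(T)}$. For large $N$, the lengths of $w^{(t)}$ and $w^{(T)}$ exceed $N/2$ and differ by at most $N^{c/5}$.

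Compare the two runs on their common prefix $\mathtt{BOS}\,xp^t$. The sinusoids and rotations agree, and by (1), $g$ and $\beta$ differ by $O(N^{-4c/5})$. No position in this prefix sees beyond it. So the induction in Proposition 3, with nothing removed from the softmax, shows that the keys in the prefix differ by $O(B^LN^{-4c/5})$.

For $\|\mathbf q\|\le B$, each exponent in (2) therefore changes by $o(1)$. It follows that the $t$-th copy of $p$ is $2\delta$-light in $w^{(t)}$. By Proposition 4(a), we can delete its suffix $z$:

$$
xp^ty\in\mathcal L\iff xp^{t-1}uvy\in\mathcal L.
$$

Since $p\sim u\sim uu$, this says that $xuy\in\mathcal L\iff xuvy\in\mathcal L$. ∎

Now consider the minimal DFA of $\mathcal L$. Suppose that strings $a,b\in(\Sigma^m)^*$ lead from state $q$ to state $q'$ and back, respectively. Proposition 9 gives $(ab)^\omega a\sim(ab)^\omega$, so $q'=q$.

For algebraic frequencies we may take $m=1$ by Proposition 8. Then the DFA is partially ordered, and $\mathcal L$ is in $\mathsf{TL}[\mathsf P]$ by (F3).

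For arbitrary frequencies, take the product of the DFA with a counter of length modulo $m$. We have just shown that each strongly connected component of the product has at most one state for each counter value. So a DFA that reads each symbol together with its position modulo $m$ can track the current component, with impossible transitions made into self-loops. This DFA is partially ordered. By (F3), each possible final component is described by a formula of $\mathsf{TL}[\mathsf P,\mathsf{MOD}]$. The final component and $n\bmod m$ determine membership, so $\mathcal L$ is in $\mathsf{TL}[\mathsf P,\mathsf{MOD}]$.

This completes the proof of Theorem 1.

## 6 Other Scales

### 6.1 Sublogarithmic scales

Below $\log n$, scaling does not overcome the limitation found by Hahn.

**Proposition 10.** *If $\beta^*(N)=o(\log N)$ and the frequencies are algebraic, every confidently recognized language is finite or cofinite.*

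The proof is in Appendix B.

### 6.2 Polynomial scales

At the other end, any positive power of $n$ leads outside the regular languages.

**Proposition 11.** *For every $\gamma\in(0,1)$, a future-masked transformer with scale $\beta=(n+2)^\gamma$ and no position encodings confidently recognizes $\mathsf{MAJORITY}$.*

*Proof.* Use uniform attention with values $1,-1,-\frac12,0$ for $1,0,\mathtt{BOS},\mathtt{CLS}$, respectively. At $\mathtt{CLS}$, this gives a number $x_0$ of the correct sign, with $|x_0|\ge1/(2(n+2))$.

Given $x_t$, let the next layer attend from $\mathtt{CLS}$ with logits $\beta(1/\gamma+x_t)$ at $\mathtt{BOS}$, $\beta(1/\gamma-x_t)$ at $\mathtt{CLS}$, and 0 elsewhere. With values $1$, $-1$ and $0$, respectively, its output is

$$
x_{t+1}=\frac{2\sinh\beta x_t}{2\cosh\beta x_t+ne^{-\beta/\gamma}}.
$$

This has the same sign as $x_t$. Since $e^{\beta/\gamma}\ge\beta^{1/\gamma}=n+2$,

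$$
|x_{t+1}|\ge\tfrac23\tanh(\beta|x_t|)\ge\tfrac12\min(\beta|x_t|,1).
$$

By induction, $|x_t|\ge2^{-t}\min(\beta^t|x_0|,1)$. For $t=\lceil1/\gamma\rceil$, this is at least $2^{-t-1}$, independently of $n$. ∎

### 6.3 Simulating hard attention

Masked unique-hard attention transformers without position encodings recognize exactly the star-free languages (Yang et al., 2024a). Yang et al. (2024b) simulate them confidently with soft attention at scale $O(n)$. Their simulation of the previous-position operator uses the encodings $i/n$ and $(-1)^i$, both of which our model covers.

Theorem 1 says exactly which star-free languages can be handled at a subpolynomial scale, and $\mathsf{PAIR}$ is not among them. For any $m$, let

$$
u=\bigl((0^{m-1}1)\,0^m\,(10^{m-1})\,0^m\bigr)^\omega,\qquad v=(0^{m-1}1)(10^{m-1}).
$$

Then $uvu$ contains 11 and $u$ does not, so $(\mathrm A_m)$ fails. Any transformer in our model that confidently recognizes $\mathsf{PAIR}$ must therefore have $\beta^*(N)\ge N^\gamma$ for some $\gamma>0$ and infinitely many $N$.

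The same conclusion holds for $\mathsf{LAST}$ under future masking, since $u=1^m0^m$ and $v=1^m$ violate Proposition 9. With both masks, logarithmic scaling is enough, since $\mathsf{LAST}$ says that some 1 has no symbol after it.

## 7 Related Work

Chiang and Cholak (2022) separated accuracy from confidence and introduced log-length scaling. Proposition 1 applies their idea to every subformula. It also uses counting against a sentinel, as in Weiss et al. (2021), and the rounding of approximate truth values, as in Yang et al. (2024b).

The closest characterizations assume fixed precision. Li and Cotterell (2025) obtain $\mathsf{TL}[\mathsf P]$ for future-masked transformers. Jerad et al. (2026) obtain $\mathsf{TL}[\mathsf P,\mathsf{MOD}]$ for periodic rotary encodings, and a precision-dependent bounded simulation for conventional ones. Ahvonen et al. (2026) raise the characterization of standard sinusoidal and rotary encodings as a question for their model. Yang et al. (2025) round outside attention and obtain a counting logic. Our model has no rounding, and regularity follows from confidence. For exact arithmetic, the general upper bound we know of is approximation in uniform $\mathsf{TC}^0$ (Chiang, 2025).

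The propagation of errors through Lipschitz layers in Proposition 3 and Appendix B follows Hahn (2020). Pasten et al. (2025) prove a continuity theorem for future-masked transformers with bounded logits, and observe experimentally that log-length scaling increases sensitivity. Hahn and Rofin (2024) give sensitivity bounds that tolerate this scaling in the first layer. Chen et al. (2025) identify $\log n$ as a critical scale in a model of token clustering. None of these results determines a class of languages.

Proposition 6 is related to the bounds of Kenyon and Kutin (2004) on the sensitivity of Boolean functions to small blocks. With deletions, the shortening argument reduces arbitrary sets to small ones.

## 8 Conclusion

For confident recognition with the standard position encodings, we have identified three ranges of the attention scale. Sublogarithmic scales give only finite and cofinite languages. Scales from $\log n$ to $n^{o(1)}$ give exactly $\mathsf{FO}^2[<]$, or $\mathsf{TL}[\mathsf P]$ under future masking. Every polynomial scale gives nonregular languages. Log-length scaling thus already achieves everything that a subpolynomial scale can.

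The characterization requires a constant margin on all strings. It does not cover vanishing margins, promise problems, layer normalization with $\epsilon=0$, arbitrary tables of position encodings, or local attention such as sliding windows. Whether sliding windows add exactly the successor relation to these logics is a natural next question.

## References

Ahvonen, V., Heiman, D., Kuusisto, A., Moreno, M., and Selin, M. 2026. Encoder-decoder transformers: Logical characterizations and periodicity. arXiv:2605.07705.

Bai, J., et al. 2023. Qwen technical report. arXiv:2309.16609.

Baker, A. 1975. *Transcendental Number Theory*. Cambridge University Press.

Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. 2025. Critical attention scaling in long-context transformers. arXiv preprint.

Chiang, D. 2025. Transformers in uniform TC⁰. *TMLR*.

Chiang, D., and Cholak, P. 2022. Overcoming a theoretical limitation of self-attention. *ACL*.

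Dartois, L., and Paperman, C. 2013. Two-variable first order logic with modular predicates over words. *STACS*.

Ehrenfeucht, A., Parikh, R., and Rozenberg, G. 1981. Pumping lemmas for regular sets. *SIAM Journal on Computing*, 10(3).

Etessami, K., Vardi, M. Y., and Wilke, T. 2002. First-order logic with two variables and unary temporal logic. *Information and Computation*, 179(2).

Hahn, M. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8.

Hahn, M., and Rofin, M. 2024. Why are sensitive functions hard for transformers? *ACL*.

Jerad, S., Svete, A., Li, J., and Cotterell, R. 2026. Disentangling the expressivity of RoPE. arXiv:2608.11909.

Kenyon, C., and Kutin, S. 2004. Sensitivity, block sensitivity, and ℓ-block sensitivity of Boolean functions. *Information and Computation*, 189(1).

Li, J., and Cotterell, R. 2025. Characterizing the expressivity of transformer language models. arXiv:2505.23623.

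Nakanishi, K. M. 2025. Scalable-softmax is superior for attention. arXiv preprint.

Pasten, H., Urrutia, F., Jimenez, H., Calderon, C. B., Rojas, C., and Kozachinskiy, A. 2025. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606.

Strobl, L., Merrill, W., Weiss, G., Chiang, D., and Angluin, D. 2024. What formal languages can transformers express? A survey. *TACL*, 12.

Su, J., et al. 2024. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568.

Thérien, D., and Wilke, T. 1998. Over words, two variables are as powerful as one quantifier alternation. *STOC*.

Vaswani, A., et al. 2017. Attention is all you need. *NeurIPS*.

Weiss, G., Goldberg, Y., and Yahav, E. 2021. Thinking like transformers. *ICML*.

Yang, A., Cadilhac, M., and Chiang, D. 2025. Knee-deep in C-RASP: A transformer depth hierarchy. *NeurIPS*.

Yang, A., Chiang, D., and Angluin, D. 2024a. Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*.

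Yang, A., Strobl, L., Chiang, D., and Angluin, D. 2024b. Simulating hard attention using soft attention. arXiv:2412.09925.

## A Periods for Algebraic Frequencies

Proposition 8 uses the following claim. If $\theta$ is algebraic and $m\ge1$, then for some $\eta>0$, every large $N$ has an $(N,\eta)$-period $m'\equiv1\pmod m$. We prove it by the classical Fourier argument for Kronecker's theorem.

If $\theta=0$, take $m'=1$. Otherwise, let $\varphi=(\varphi_1,\dots,\varphi_b)$ be a $\mathbb Z$-basis of the additive group generated by the frequencies. Then $\langle m'\theta\rangle=O(\langle m'\varphi\rangle)$.

We need a special case of Baker (1975, Theorem 3.1). If $\alpha_0,\alpha_1$ are algebraic numbers of bounded degree and height at most $X\ge2$, then $\alpha_0+\alpha_1\log(-1)$ is either zero or at least $X^{-O(1)}$ in absolute value. The implicit constant depends only on the degree bound, with $\log(-1)=\mathrm i\pi$.

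Let $D\ge2$, and let $k\in\mathbb Z^b$ satisfy $0<\|k\|_\infty\le D$. Then $m\,k\cdot\varphi$ is a nonzero algebraic number of bounded degree and height $D^{O(1)}$. Its nearest point in $2\pi\mathbb Z$ is $2\pi l$ with $|l|=O(D)$, and the two differ because $\pi$ is transcendental. So for some integer $A\ge1$ independent of $D$ and $k$,

$$
\langle m\,k\cdot\varphi\rangle\ge D^{-A}. \tag{4}
$$

Consider the trigonometric polynomial

$$
\Phi(x)=\prod_{j=1}^b\cos^{2D}(x_j/2)=\sum_{\|k\|_\infty\le D}\Phi_k\,e^{\mathrm i k\cdot x}.
$$

Its coefficients are nonnegative and sum to 1. The constant coefficient is the largest, so $\Phi_0\ge(2D+1)^{-b}$.

Average $\Phi((1+mt)\varphi)$ over $0\le t<T$, where $T=D^{A+b+1}$. By (4) and the formula for a geometric sum, the average of each nonconstant exponential has absolute value at most $\pi D^A/T$. For large $D$, the average of $\Phi$ is therefore at least

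$$
(2D+1)^{-b}-\pi D^{-b-1}\ge D^{-b-1}.
$$

On the other hand, $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, so $\Phi(x)\le\exp(-D\langle x\rangle^2/4)$. Hence some $m'=1+mt\le mT$ satisfies

$$
\langle m'\varphi\rangle^2\le\frac{4(b+1)\log D}{D}.
$$

Taking the largest $D$ with $mD^{A+b+1}\le N^{c/20}$ proves the claim, with $\eta=c/(60(A+b+1))$.

## B Proof of Proposition 10

Let $w,w'$ have length $n$ and differ in one symbol. Let $\Delta_\ell(i)$ be the distance between their activations at position $i$ in layer $\ell$, and let $D_\ell=\sum_i\Delta_\ell(i)$. Then $D_0=O(1)$ and $\Delta_0(n+1)=0$.

Fix a head, and let $\nu_i$ be the number of positions visible from $i$. All logits are $o(\log n)$ in absolute value, so every weight is at most $n^{o(1)}/\nu_i$. The same is true along the segment between the logit vectors for $w$ and $w'$.

The derivative of the head output with respect to logit $j$ is $\alpha_j(\mathbf v^j-\mathbf o^i)$, where $\alpha_j$ is the weight on $j$. That logit changes by at most $n^{o(1)}(\Delta_{\ell-1}(i)+\Delta_{\ell-1}(j))$, and the value at $j$ changes by $O(\Delta_{\ell-1}(j))$. So the head output changes by at most

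$$
n^{o(1)}\left(\Delta_{\ell-1}(i)+\frac1{\nu_i}\sum_{j\text{ visible from }i}\Delta_{\ell-1}(j)\right).
$$

For each kind of mask, $\sum_i1/\nu_i=O(\log n)$. Summing over $i$ gives $D_\ell\le n^{o(1)}$ by induction.

At $\mathtt{CLS}$, each head sees either every position or only $\mathtt{CLS}$ itself. Hence

$$
\Delta_\ell(n+1)\le n^{o(1)}\bigl(\Delta_{\ell-1}(n+1)+D_{\ell-1}/n\bigr),
$$

and $|s(w)-s(w')|\le n^{-1+o(1)}$. For large $n$ this is below $2\mu$, so membership depends only on the length.

Finally, the scale is subpolynomial, so $(\mathrm A_1)$ holds by Proposition 8. For any symbol $\sigma$, it gives $\sigma^{\omega+1}\sim\sigma^\omega$. The decision on $\sigma^n$ is therefore eventually constant, and $\mathcal L$ is finite or cofinite. ∎
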